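# Optimal rate exponents for inference about predictive ability in a Gaussian model with many endogenous predictors

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how precisely the population mean squared prediction error can be learned from $n$ observations on a linear model with $m$ endogenous predictors and $m$ instruments. Errors are i.i.d. Gaussian, instruments are fixed, and $m/n$ has a limit below $1/2$. Instrument strength has a known lower bound, and nothing is assumed sparse. We construct a uniformly valid confidence interval of relative length at most $m^{-\alpha/2+o(1)}$. Here $\alpha$ is a hitting probability of planar Brownian motion that depends on the limiting spectrum of the concentration matrix. It equals one if the limiting trace of the inverse concentration matrix is at most one, and lies strictly between zero and one otherwise. At every limiting spectrum the exponent is locally minimax: among all procedures if $m/n\to0$, and among procedures invariant to linear reparametrization if $m$ is proportional to $n$. The threshold itself applies to all procedures in both cases.

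# 1 Introduction

Inference about predictive ability, as developed by West (1996) and West and McCracken (1998), concerns the loss that a model would incur if its parameters were known. Anatolyev (2007) asked what remains of this theory when the number of predictors $m$ grows with the sample. If the criterion has zero expected score, the usual statistic acquires a removable bias. Otherwise estimation noise does much more damage, and his limit theorem needs $m^3$ to be small relative to the regression sample. A prime example is the mean squared prediction error (MSPE) of a model with endogenous predictors. The later high-dimensional theory of Escanciano and Parra (2024) assumes a zero expected score, and so excludes this case.

These results describe particular statistics. They do not say whether testing stops being meaningful because the statistic is poor or because the data lack the information. We answer that question for the just-identified normal model, with $m$ allowed to be proportional to the sample size.

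The answer turns on $\vartheta$, the limiting trace of the inverse concentration matrix. If $\vartheta\le1$, the MSPE can be learned at nearly the rate $m^{-1/2}$. If $\vartheta>1$, no procedure does this well, but inference remains possible at a slower polynomial rate $m^{-\alpha/2+o(1)}$. We find $\alpha$ for every limiting spectrum of the concentration matrix. One confidence interval attains all these rates, given only a lower bound on instrument strength. A matching impossibility theorem covers all tests when $m/n\to0$. When $m/n$ has a limit in $(0,1/2)$, it covers all tests invariant to linear reparametrization, including the usual out-of-sample tests under any estimation scheme and any sample split.

The many-instruments theory of Bekker (1994), Chao and Swanson (2005) and Mikusheva and Sun (2022) keeps the number of endogenous regressors fixed. Xia, Wainwright and Newey (2024) bound the error of the instrumental variables estimator when this number may grow. In random matrix theory, $\vartheta=1$ is the known boundary at which zero enters the limiting spectrum of a noisy square matrix (Bordenave and Capitaine, 2016).

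The closest statistical work treats exogenous regression with more predictors than observations: see Verzelen and Gassiat (2018), Kong and Valiant (2018), and especially Lu (2026). Lu finds the minimax rate for a linear functional of the coefficients using resolvents and the two-constants theorem, and his exponent is also a harmonic measure. It is a worst case over all covariance spectra in an interval. Our problem is different, since the slow rates are caused by endogeneity and occur with fewer predictors than observations. Our bounds also match at each spectrum separately. This requires a new lower bound argument, which controls all the sample canonical directions at once.

The model is narrower than Anatolyev's, which allows serial dependence and non-normality. Our impossibility results extend to any larger model, but our positive result is proved only under the stated assumptions. Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, a prime is a transpose without conjugation, and $C$ is a generic constant.

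Section 2 gives the assumptions and defines $\alpha$. Section 3 constructs the interval, and section 4 states the impossibility theorem. Section 5 solves an example in closed form. Proofs of the general results are in the appendices.

# 2 Setup and asymptotic framework

There are $n$ observations, counting both the regression and the prediction samples. The model is
$$y_t=x_t'\beta+u_t,\qquad x_t=\Pi'z_t+v_t,$$
where $x_t$ and $z_t$ are $m\times1$. The object of interest is the population MSPE $\sigma^2=E[u_t^2]$. Stack the data into $y$, $X$ and $Z$. Let $P_Z$ be the projection on the columns of $Z$, and put $M_Z=I-P_Z$ and $N=n-m$.

**Assumption 1** *$Z$ is nonrandom and has rank $m$. The vectors $(u_t,v_t')'$ are i.i.d. normal with mean zero and positive definite variance.*

The coefficients, the error variances and the degree of endogeneity are unknown and need not be bounded. Under normality, any other criterion $E[f(u_t)]$ is a known function of $\sigma^2$.

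With $\Omega=E[v_tv_t']$, the concentration matrix is
$$\mathcal C=\Omega^{-1/2}\Pi'Z'Z\Pi\,\Omega^{-1/2}.$$
We call the eigenvalues $s_1,\dots,s_m$ of $\mathcal C/m$ the *strengths*. The first-stage F statistic in the $j$th eigendirection has mean close to $1+s_j$.

**Assumption 2** *$m\to\infty$, $\delta_m=m/N\to\delta\in[0,1)$, and $\min_js_j\ge a$ for a known constant $a>0$.*

This covers strong instruments with $m$ proportional to $n$, and weak instruments with $m/n\to0$.

**Assumption 3** *The empirical distribution $\mu_m$ of the strengths converges weakly on $[a,\infty]$ to a distribution $\mu$.*

By compactness, this always holds along a subsequence. Put
$$\vartheta=\int\frac{d\mu(s)}s=\lim\operatorname{tr}(\mathcal C^{-1}).$$
For complex $\zeta$ outside the half-line $\mathcal S=[a,\infty)$ define
$$h(\zeta)=1-\int\frac{d\mu(s)}{s-\zeta},\qquad A(\zeta)=\int\frac{d\mu(s)}{|s-\zeta|^2},\qquad B(\zeta)=\int\frac{s\,d\mu(s)}{|s-\zeta|^2},$$
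where the integrands vanish at $s=\infty$. Let
$$H=B+|\zeta|\sqrt{A^2+\delta A|h|^2},\qquad \mathcal V=\{\zeta\notin\mathcal S:H(\zeta)<1\}.$$
Note that $H(0)=\vartheta$. Let $W$ be a planar Brownian motion started at zero. The exponent is
$$\alpha=\alpha(a,\mu,\delta)=\Pr\{W\text{ visits }\mathcal V\text{ before it hits }\mathcal S\}.$$

**Proposition 1** *If $\vartheta\le1$, then $\alpha=1$. If $\vartheta>1$, then $0<\alpha<1$.*

# 3 A confidence interval that adapts to instrument strength

Let $\tau^2=var[u_t|v_t]$, and let $f_j$ be the coordinates of $f=-\Omega^{-1/2}E[v_tu_t]$ in an eigenbasis of $\mathcal C$. Then $\sigma^2=\tau^2+\sum_jf_j^2$. Let the measure $\nu_0$ put mass $f_j^2$ at $s_j$ and mass $\tau^2$ at infinity. For a finite nonnegative measure $\nu$ on $[a,\infty]$, write $|\nu|$ for its total mass and set
$$F_\nu(\zeta)=\int\frac{d\nu(s)}{1-\zeta/s}.$$
Thus $\sigma^2=F_{\nu_0}(0)$.

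We estimate this function from the k-class criterion with a complex tuning parameter. For $\operatorname{Im}\kappa>0$ put
$$J=\frac{P_Z}m-\kappa\frac{M_Z}N,\qquad \mathcal R=J-JX(X'JX)^{-1}X'J,$$
$$\hat F(\kappa)=\frac{y'\mathcal Ry}{\operatorname{tr}\mathcal R},\qquad \hat\zeta(\kappa)=-\frac{(\operatorname{tr}\mathcal R)^2}{\operatorname{tr}(M_Z\mathcal R)}.$$
Let $\mathcal K=\{\kappa:|\kappa|\le\log\log m,\ \operatorname{Im}\kappa\ge1/\log\log m\}$.

**Proposition 2** *Suppose Assumptions 1 and 2 hold.*

*(a) With probability approaching one uniformly in the parameters, $\nu=\nu_0$ satisfies*
$$\big|\hat F(\kappa)-F_\nu(\hat\zeta(\kappa))\big|\le|\nu|\frac{\log m}{\sqrt m}\quad\text{for all }\kappa\in\mathcal K\text{ with }\hat\zeta(\kappa)\notin\mathcal S.\tag{1}$$

*(b) If Assumption 3 also holds, each compact subset of $\mathcal V^+=\mathcal V\cap\{\operatorname{Im}\zeta>0\}$ lies in $\hat\zeta(\mathcal K)$ with probability approaching one.*

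So $\mathcal V$ is a region where the data reveal $F_{\nu_0}$ directly. When $\vartheta>1$ the origin is separated from this region, and $\sigma^2$ has to be recovered by analytic continuation. We do this by collecting all values compatible with the data:
$$\mathcal I=\{|\nu|:\nu\ge0\text{ satisfies }(1)\}.$$
The constraints are convex in $\nu$, so $\mathcal I$ is an interval whose ends solve two convex programs. Fitting a spectral measure to an estimated transform follows El Karoui (2008). The map $\hat\zeta$ is an empirical subordination function; compare Biane (1997) and Dozier and Silverstein (2007).

**Theorem 1** *Under Assumptions 1 and 2, $\Pr\{\sigma^2\in\mathcal I\}\to1$ uniformly in the parameters. If Assumption 3 also holds, then for every $\epsilon>0$,*
$$\sup_{\tilde\sigma^2\in\mathcal I}\left|\frac{\tilde\sigma^2}{\sigma^2}-1\right|=o_p\big(m^{-\alpha/2+\epsilon}\big).$$

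A hypothesized value of the MSPE is rejected when it falls outside $\mathcal I$. The researcher does not need to know $\mu$, or whether $\vartheta$ exceeds one.

# 4 Limits to inference

Call a test *invariant* if it is unchanged when $(y,X)$ is replaced by $(y+Xb,XT)$, for every vector $b$ and nonsingular matrix $T$. Prediction errors from instrumental variables or k-class estimates have this property under the fixed, rolling and recursive schemes. So does $\mathcal I$.

**Theorem 2** *Fix $a>0$, a distribution $\mu$ on $[a,\infty]$, sequences $n$, $m$, $Z$ as in Assumptions 1 and 2, and $\epsilon>0$.*

*(a) There is a sequence of strengths satisfying Assumptions 2 and 3 with the following property. Among the models of Assumption 1 with these strengths, consider testing*
$$H_0:\sigma^2\le1\quad\text{against}\quad H_1:\sigma^2\ge1+m^{-\alpha(a,\mu,\delta)/2-\epsilon}.$$
*For every sequence of invariant tests, the infimum of power exceeds the size by at most $o(1)$.*

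*(b) With $\alpha(a,\mu,0)$ in place of $\alpha(a,\mu,\delta)$, the statement holds for all tests, even if the variance matrix of the reduced-form errors is known.*

A uniformly faster estimator or interval would yield a consistent test. Theorems 1 and 2 therefore identify the best exponent that can be guaranteed along all sequences with $\mu_m\to\mu$. This is what we mean by locally minimax. The best rate is

- $m^{-\alpha(a,\mu,\delta)/2+o(1)}$ among invariant procedures, for every $\delta\in[0,1)$;
- $m^{-\alpha(a,\mu,0)/2+o(1)}$ among all procedures, if $m/n\to0$ or the reduced-form variance is known.

For the last case, append simulated observations with $z_t=0$. This makes $\delta=0$ without changing $\sigma^2$ or $\mathcal C$. By Proposition 1, for every $\delta\in[0,1)$, some procedure attains the rate $m^{-1/2+o(1)}$ if and only if $\vartheta\le1$.

The proof perturbs $\nu_0$ so that its mass changes while $F_{\nu_0}$ barely moves on $\mathcal V$. The difficulty is to show that no other feature of the data detects the change. We show that every entry of the perturbation is small in the basis of sample canonical directions. These directions are defined only up to sign, and the random signs hide what remains.

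Such entrywise bounds are known as eigenstate thermalization. Cipolloni, Erdős, Henheik and Schröder (2024) prove them for singular vectors in the bulk of the spectrum. We need them for canonical directions and up to the spectral edges, and we give a direct proof.

**Remark.** The least favorable strengths include a vanishing fraction spread over a long interval. The theorem thus concerns spectra approaching $\mu$. It does not apply, for example, when all strengths are known to be exactly equal.

# 5 Example: equally strong instruments

Let $\delta=0$ and let $\mu$ be the point mass at $a$, so that $\vartheta=1/a$. For $a<1$, put $\varrho=\sqrt{1+8a}$. Then
$$\alpha=\frac2\pi\arctan\sqrt{\frac{2\varrho^{3/2}}{(3-\varrho)^{3/2}(1+\varrho)^{1/2}}-\frac12}.\tag{2}$$

| $a$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| $\alpha$ | 0.13 | 0.38 | 0.56 | 0.73 | 0.86 | 1 |

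The threshold corresponds to first-stage F statistics of about two.

To derive (2), note that $H=(a+|\zeta|)/|a-\zeta|^2$. The set $H=1$ is a closed curve meeting each ray from zero once. The function $\Phi=\zeta h^2$ is real on this curve, by (A.1) below. Besides a double zero at $a-1$, it has two real critical points, with values $\lambda_\pm=(3\pm\varrho)^3/(8(1\pm\varrho))$.

Follow the boundary of the upper half of the enclosed domain, going left from the double pole $a$. Then $\Phi$ falls from $+\infty$ through $\Phi(0)=0$ to $\lambda_-$, and rises to $0$ at $a-1$. It continues up to $\lambda_+$ along the curve, and returns to $+\infty$ along $\mathcal S$. By the argument principle, $\sqrt{\Phi-\lambda_-}$ maps the half-domain conformally onto a half-plane.

Put $l=\sqrt{-\lambda_-}$. By reflection, $\alpha$ is the probability that Brownian motion from $-l$ first meets $[l,\infty)$ to the left of $\sqrt{\lambda_+-\lambda_-}$. This equals $\frac2\pi\arctan\{(\sqrt{\lambda_+-\lambda_-}-l)/(2l)\}^{1/2}$, which is (2).

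# Conclusion

In the model studied here, proportionally many endogenous predictors do not make inference about predictive ability meaningless. They can change its rate, and they do so exactly when the limiting trace of the inverse concentration matrix exceeds one.

We have not determined the $m^{o(1)}$ factors or studied finite-sample performance. When $\delta>0$ and the error variance is unknown, the best exponent among non-invariant procedures is only shown to lie between $\alpha(a,\mu,\delta)$ and $\alpha(a,\mu,0)$. Overidentification and dependent data are also left open.

# References

Anatolyev, S. (2007) Inference about predictive ability when there are many predictors. Manuscript, New Economic School.

Bekker, P.A. (1994) Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 657–681.

Biane, P. (1997) On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal* 46, 705–718.

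Bordenave, C. and M. Capitaine (2016) Outlier eigenvalues for deformed i.i.d. random matrices. *Communications on Pure and Applied Mathematics* 69, 2131–2194.

Chao, J.C. and N.R. Swanson (2005) Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Chatterjee, S. (2007) Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138, 305–321.

Chen, Z. and J.J. Dongarra (2005) Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications* 27, 603–620.

Cipolloni, G., L. Erdős, J. Henheik and D. Schröder (2024) Optimal lower bound on eigenvector overlaps for non-Hermitian random matrices. arXiv:2301.03549.

Dozier, R.B. and J.W. Silverstein (2007) On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis* 98, 678–694.

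Edelman, A., E. Kostlan and M. Shub (1994) How many eigenvalues of a random matrix are real? *Journal of the American Mathematical Society* 7, 247–267.

El Karoui, N. (2008) Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Annals of Statistics* 36, 2757–2790.

Escanciano, J.C. and R. Parra (2024) Extending the scope of inference about predictive ability to machine learning methods. arXiv:2402.12838.

Kong, W. and G. Valiant (2018) Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Koosis, P. (1998) *Introduction to $H_p$ Spaces*, 2nd ed. Cambridge University Press.

Lepski, O., A. Nemirovski and V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lu, J. (2026) Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

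Mikusheva, A. and L. Sun (2022) Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Pastur, L. and M. Shcherbina (2011) *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 167–241.

Verzelen, N. and E. Gassiat (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

West, K.D. (1996) Asymptotic inference about predictive ability. *Econometrica* 64, 1067–1084.

West, K.D. and M.W. McCracken (1998) Regression-based tests of predictive ability. *International Economic Review* 39, 817–840.

Xia, E., M.J. Wainwright and W. Newey (2024) Instrumental variables: A non-asymptotic viewpoint. arXiv:2410.02015.

# A Appendix: auxiliary results

For $\zeta_1,\zeta_2$ outside the support of $\mu$, write $h_i=h(\zeta_i)$ and
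$$A_{12}=\int\frac{d\mu}{(s-\zeta_1)(s-\zeta_2)},\qquad B_{12}=\int\frac{s\,d\mu}{(s-\zeta_1)(s-\zeta_2)},\qquad Q=1-B_{12},$$
$$U(\zeta_1,\zeta_2)=Q^2-\zeta_1\zeta_2(A_{12}^2+\delta A_{12}h_1h_2),\qquad \Psi(\zeta)=\frac1{\zeta h^2}+\delta\Big(\frac1h-1\Big).$$
Direct calculation gives
$$h_1=Q+\zeta_2A_{12},\quad h_2=Q+\zeta_1A_{12},\quad \Psi(\zeta_1)-\Psi(\zeta_2)=-\frac{(\zeta_1-\zeta_2)\,U(\zeta_1,\zeta_2)}{\zeta_1\zeta_2h_1^2h_2^2}.\tag{A.1}$$
For a conjugate pair, $H<1$ means that $Q>0$ and $U>0$, while $H=1$ means that $Q\ge0$ and $U=0$. The function $h$ has no zeros off the real axis.

We use the two-constants theorem in the following form. Let $\Xi$ be holomorphic near a compact set containing zero, and let $T$ be a stopping time no later than the exit of $W$ from that set. Subharmonicity gives
$$\log|\Xi(0)|\le E\log|\Xi(W_T)|.\tag{A.2}$$

**Proof of Proposition 1.** If $\vartheta<1$, then $0\in\mathcal V$. If $\vartheta=1$, then $h(0)=0$ and
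$$H(\zeta)=1+A(0)(2\operatorname{Re}\zeta+|\zeta|)+O(|\zeta|^2).$$
So $\mathcal V$ contains a sector with vertex zero, which $W$ enters immediately.

Let $\vartheta>1$. The function $B$, extended to $\mathbb C$ with values in $[0,\infty]$, is lower semicontinuous and is at least $\vartheta$ on $[0,a]$. A neighborhood of $[0,a]$ therefore misses $\mathcal V$, and $\alpha<1$. As $\zeta\to-\infty$, $\limsup H\le\sqrt\delta<1$. So the open set $\mathcal V$ is nonempty, and $\alpha>0$. ∎

**Lemma 1** *Let $\vartheta>1$, and let $T$ be the time at which $W$ hits $\mathcal S$. Then $\Pr\{\inf_{t<T}H(W_t)=1\}=0$.*

**Proof.** The function $U(\zeta,\zeta)$ is holomorphic off $\mathcal S$ and equals $(1-\vartheta)^2\ne0$ at zero. The real solutions of $H=1$ off $\mathcal S$ are among its zeros. They are thus countable, and $W$ misses them.

Near a nonreal solution, (A.1) shows that $H-1$ has the sign of $\operatorname{Im}\Psi/\operatorname{Im}\zeta$. The harmonic function $\operatorname{Im}\Psi$ vanishes at that solution but not on $\mathcal V\setminus\mathbb R$, so it is nonconstant. Hence, almost surely, if $H(W_t)$ reaches one before $T$, it immediately falls below one.

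It remains to consider paths with $H(W_t)>1$ for $t<T$ and $\liminf_{t\uparrow T}H(W_t)=1$. Put $x=W_T$, and define $H(x)$ by the same integrals. Since $A\le B/a$, Fatou's lemma gives $A(x)<\infty$. Together with
$$|h(\zeta)-h(x)|\le|\zeta-x|\sqrt{A(\zeta)A(x)},$$
it also gives $H(x)\le1$. By dominated convergence, $H(\zeta)\to H(x)$ and $U(\zeta,\zeta)\to U(x,x)$ as $\zeta\to x$ nontangentially.

Almost surely the path meets the vertical line through $x$ at times before and arbitrarily close to $T$. Indeed, after any rational time, $\operatorname{Re}W$ is independent of the next zero of $\operatorname{Im}W$. Thus $H(x)=1$ and $U(x,x)=0$.

By the Luzin–Privalov theorem (Koosis, 1998), a nonzero holomorphic function on a half-plane has nontangential limit zero only on a Lebesgue null set. As $W_T$ has a density, the result follows. ∎

**Lemma 2** *Let $\mathcal A$ be a symmetric $m\times m$ matrix with $\|\mathcal A\|\le\epsilon$ and $\max|\mathcal A_{ij}|\le\epsilon/\sqrt m$. Multiply the coordinates of a $\mathcal N(0,I+\mathcal A)$ vector by independent uniform signs. The resulting law is within $C\epsilon$ of $\mathcal N(0,I)$ in total variation, for an absolute constant $C$.*

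**Proof.** We may take $\epsilon$ small. If $d$ is a diagonal matrix of uniform signs, the chi-squared divergence satisfies
$$1+\chi^2=E\det(I-\mathcal Ad\mathcal Ad)^{-1/2}\le Ee^{\ell(d)},\qquad \ell(d)=-\log\det(I-\mathcal Ad),$$
by the Cauchy–Schwarz inequality and symmetry. For $d_k\in[-2,2]$, the matrix $R=(I-\mathcal Ad)^{-1}\mathcal A$ is symmetric, and
$$\|R\|\le2\epsilon,\qquad \partial_k\ell=R_{kk},\qquad \partial_kR_{ij}=R_{ik}R_{kj}.$$
In particular $e^\ell$ is convex in each coordinate. By Jensen's inequality, making the $d_k$ independent and uniform on $[-2,2]$ can only increase $Ee^\ell$. We do so.

For independent standard normal vectors $g,g^*$ and convex $\Upsilon$, Pisier's (1986) inequality states that
$$E\Upsilon(\varphi(g)-E\varphi)\le E\Upsilon\big(\tfrac\pi2\nabla\varphi(g)'g^*\big).$$
A uniform variable is a Lipschitz function of a normal one. Hence functions of $d$ satisfy $E|\varphi-E\varphi|^k\le CE\|\nabla\varphi\|^k$ for $k=2,4$, and $Ee^{\varphi-E\varphi}\le Ee^{C\|\nabla\varphi\|^2}$. Also
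$$E[d_k\varphi]=E[(2-d_k^2/2)\,\partial_k\varphi].\tag{A.3}$$

Let $V_1=E\sum_kR_{kk}^2$ and $V_2=E\sum_{ij}R_{ij}^4$. The identity $R=\mathcal A+\mathcal AdR$ and (A.3) give $\|ER-\mathcal A\|_F\le4\epsilon^2\sqrt{V_1}$. The entrywise square $R\circ R$ has norm at most $4\epsilon^2$, and $\sum_{ij}\|\nabla R_{ij}\|^4=\|(R\circ R)^2\|_F^2$. Splitting each entry of $R$ into its mean and its fluctuation, we obtain
$$V_1\le2\epsilon^2+C\epsilon^4V_1+CV_2,\qquad V_2\le C\epsilon^4+C\epsilon^6V_1+C\epsilon^4V_2.$$
Hence $V_1\le C\epsilon^2$.

Let $\ell_t$ be $\ell$ with $t\mathcal A$ in place of $\mathcal A$. This bound and (A.3) give $\partial_tE\ell_t\le Ct\epsilon^2$, so $E\ell\le C\epsilon^2$. Finally, $\|\nabla\ell\|$ is $4\epsilon^2$-Lipschitz and has second moment $V_1$. Gaussian concentration gives $Ee^{C\|\nabla\ell\|^2}\le1+C'\epsilon^2$. Thus $\chi^2=O(\epsilon^2)$. ∎

**Lemma 3** *Let $\Gamma$ be a law on the product of two unit spheres of dimension at most $m$, with a $Cm$-Lipschitz log density. Let $\pi(\xi,\omega)$ be a polynomial that is homogeneous of degree $k\le4$ in each argument. Then $\sup|\pi|\le m^{C'}\int|\pi|\,d\Gamma$ for large $m$, with $C'$ independent of $\pi$.*

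**Proof.** Fix $w=(\xi,\omega)$ and let $g$ be standard normal. The top Hermite component of $\pi(w+m^{-2}g)$ does not depend on $w$, and its $L^2$ norm is at least $m^{-4k}\sup|\pi|/C$. Let $w^*$ be $w+m^{-2}g$ with both halves normalized.

The $L^2$ and $L^4$ norms of Gaussian polynomials of bounded degree are comparable. By the Paley–Zygmund inequality, with probability at least $1/C$ we have both $|\pi(w^*)|\ge m^{-4k}\sup|\pi|/C$ and $\|w^*-w\|\le1/m$. The random map $w\mapsto w^*$ preserves the uniform measure, and the density of $\Gamma$ changes by a bounded factor over distance $1/m$. Integrating over $w$ proves the claim. ∎

# B Appendix: proofs related to section 3

The statistics are invariant, and they are unchanged by a common rotation of $y$, $X$ and $Z$. We may therefore assume that $Z$ spans the first $m$ coordinates and that
$$X=\binom{\sqrt mD+G_1}{G_2},\qquad y=\binom{\sqrt mDf}0+\tau\eta,\qquad D=\operatorname{diag}(\sqrt{s_j}),\tag{B.1}$$
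where $G_1$, $G_2$ and $\eta$ have independent standard normal entries. Put $Y=D+G_1/\sqrt m$ and $S=G_2'G_2/N$. Because $\delta<1$, each moment of $\|S\|$ and $\|S^{-1}\|$ is bounded for large $m$, by standard Wishart tail bounds (see Chen and Dongarra, 2005).

**Proof of Proposition 2(a).** We use Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011). Write $\lesssim$ for inequality up to a factor $C(\log\log m)^C$, and $O_2(x)$ for a term with $L^2$ norm $\lesssim x$. Bounds are uniform in the parameters and in $\kappa$ within distance $1/(2\log\log m)$ of $\mathcal K$. On a fixed compact set of $\kappa$, the factor is a constant.

*Step 1: preliminary bounds.* Let
$$L=\begin{pmatrix}-I&Y\\Y'&-\kappa S\end{pmatrix},\qquad \mathcal G=L^{-1},\qquad g_i=\frac{\operatorname{tr}\mathcal G_{ii}}m,$$
$$\psi=\kappa(1+\delta_mg_1),\qquad p=1+g_2,\qquad q=g_1+\psi.$$
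Let $\lambda_j$ be the squared singular values of $YS^{-1/2}$. Its singular value decomposition gives
$$\|\mathcal G\|\lesssim1+\|S^{-1}\|,\qquad g_1=\frac1m\sum_j\frac\kappa{\lambda_j-\kappa},\qquad \operatorname{Im}p\ge0,$$
and $\operatorname{Im}q\ge\operatorname{Im}\psi\ge(1-\delta_m)\operatorname{Im}\kappa$. It also gives $\operatorname{tr}\mathcal R=-q$ and $\operatorname{tr}(M_Z\mathcal R)=-\psi$, so $\hat\zeta=q^2/\psi$.

The Poincaré inequality yields $g_i-Eg_i=O_2(1/m)$. Let $p_m,q_m,\psi_m$ be the expectations of $p,q,\psi$, and put
$$\zeta_m=p_mq_m,\qquad L_m=\begin{pmatrix}-p_mI&D\\D&-q_mI\end{pmatrix}.$$
The imaginary parts above keep $\zeta_m$ out of a sector around the positive axis, so $|s-\zeta_m|\gtrsim s$ for $s\ge a$. Thus $L_m^{-1}$ and $L_m^{-1}\binom D0$ have norms $\lesssim1$.

*Step 2: the expected resolvent.* Let $I_2=\operatorname{diag}(0,I)$, $S_2=\operatorname{diag}(0,S)$ and $\mathcal W=m^{-1/2}\left(\begin{smallmatrix}0&G_1\\G_1'&0\end{smallmatrix}\right)$. Let $\mathcal G^o$ be the block off-diagonal part of $\mathcal G$. Integration by parts in $G_1$ and in $G_2$ gives
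$$E[\mathcal W\mathcal G]=-E\big[\{\operatorname{diag}(g_2I,g_1I)+\mathcal G^o/m\}\mathcal G\big],$$
$$E[S_2\mathcal G]=E\big[\{(1+\delta_mg_1)I_2+\kappa I_2\mathcal GS_2/N\}\mathcal G\big].$$
Substituting into $E[L\mathcal G]=I$, we obtain
$$E\mathcal G=L_m^{-1}+L_m^{-1}E[\mathcal E\mathcal G],\qquad \|\mathcal E\|=O_2(1/m).\tag{B.2}$$
Since $g_1=\kappa\operatorname{tr}(S_2\mathcal G)/m$, the trace of the second identity gives $q_m=\psi_mp_m+O_2(1/m)$. Hence $\hat\zeta=\zeta_m+O_2(1/m)$.

*Step 3: the quadratic form.* Let $d=\binom{Df}0\in\mathbb R^{2m}$. Then
$$y'\mathcal Ry=-d'\mathcal Gd+2\tau\eta'\mathcal R\,Ey+\tau^2\eta'\mathcal R\eta.$$
The identity
$$\mathcal Gd=\binom0f+\mathcal G\binom{-G_1f/\sqrt m}{\kappa Sf}$$
shows that $\|\mathcal Gd\|\lesssim\|f\|$ in every fixed $L^k$ norm, however large $D$ is. By the Poincaré inequality and (B.2),
$$d'\mathcal Gd=q_m\sum_j\frac{s_jf_j^2}{s_j-\zeta_m}+O_2(\|f\|^2/\sqrt m).$$

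Let $\Lambda=\operatorname{diag}(I_m/\sqrt m,I_N/\sqrt N)$. The decomposition of Step 1 gives $\mathcal R=\Lambda\mathcal R_0\Lambda$ with $\|\mathcal R_0\|\lesssim1$, so $\|\mathcal R\|_F^2\lesssim1/m$. Thus $\eta'\mathcal R\eta=-q+O_2(m^{-1/2})$. Since $\mathcal RX=0$, we have $\mathcal R\,Ey=-\mathcal R\binom{G_1f}{G_2f}$, and the cross term is $O_2(\tau\|f\|/\sqrt m)$. Altogether,
$$\hat F=F_{\nu_0}(\zeta_m)+O_2(\sigma^2/\sqrt m).$$

This error and $\hat\zeta-\zeta_m$ are holomorphic in $\kappa$. By Cauchy's formula, the same bounds hold for their suprema over $\mathcal K$. The derivative of $F_{\nu_0}$ near $\zeta_m$ is $\lesssim\sigma^2$, so Markov's inequality gives (1). ∎

**Proof of Proposition 2(b).** The functions $p_m,q_m,\psi_m$ are holomorphic and locally bounded. Take any locally uniform subsequential limit $p,q,\psi$, and put $\zeta=pq$. The block traces of (B.2) give $ph(\zeta)=1$ and $\psi=qh(\zeta)$. Therefore $q=\zeta h$, $\psi=\zeta h^2$ and $\Psi(\zeta(\kappa))=1/\kappa$.

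By (A.1),
$$(1-B)\operatorname{Im}\zeta=\operatorname{Im}q>0,\qquad A\operatorname{Im}\zeta=|h|^2\operatorname{Im}p\ge0.$$
Since $A=0$ implies $B=0$, it follows that $\operatorname{Im}\zeta>0$ and $B<1$. As $\operatorname{Im}(1/\kappa)<0$, (A.1) also gives $U(\zeta,\bar\zeta)>0$. Thus $\zeta(\kappa)\in\mathcal V^+$.

Conversely, $1/\Psi$ maps $\mathcal V^+$ into the upper half-plane, and it is injective there. Indeed, for $\zeta_1,\zeta_2\in\mathcal V^+$, the Cauchy–Schwarz inequality gives
$$|Q|^2\ge\prod_{i=1}^2(1-B(\zeta_i))>\prod_{i=1}^2|\zeta_i|\sqrt{A(\zeta_i)^2+\delta A(\zeta_i)|h_i|^2}\ge\big|\zeta_1\zeta_2(A_{12}^2+\delta A_{12}h_1h_2)\big|,$$
so $U(\zeta_1,\zeta_2)\ne0$.

Every subsequential limit is therefore the inverse of $1/\Psi$, a conformal map onto $\mathcal V^+$. So $\hat\zeta$ converges to this map locally uniformly in probability. Rouché's theorem finishes the proof. ∎

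**Proof of Theorem 1.** Coverage is Proposition 2(a). Fix $0<\alpha'<\alpha$. Choose a compact set $\mathcal B\subset\mathcal V\setminus\mathbb R$, symmetric about the real axis, and a compact set $\mathcal Q\subset\mathbb C\setminus\mathcal S$, such that $W$ hits $\mathcal B$ before leaving $\mathcal Q$ with probability at least $\alpha'$.

Work on the events of Proposition 2. For any $\nu$ satisfying (1), the function $\Xi=(F_\nu-F_{\nu_0})/(|\nu|+\sigma^2)$ is bounded by $C$ on $\mathcal Q$ and by $\log m/\sqrt m$ on $\mathcal B$. By (A.2),
$$\big||\nu|-\sigma^2\big|\le C(|\nu|+\sigma^2)(\log m/\sqrt m)^{\alpha'}.$$
Take $\alpha'$ close enough to $\alpha$. ∎

# C Appendix: proofs related to section 4

In Lemmas 4–7 we assume $\vartheta>1$. For large $b$, let $\mu^b$ be the mixture that gives weight $1/b$ to the uniform law on $[a,b]$, and the remaining weight to the law of $\min(s,b)$ under $\mu$. Then $\mu^b\to\mu$ as $b\to\infty$, and $\int s^{-1}d\mu^b>1$ for large $b$.

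Choose strengths in $[a,b]$ with $\mu_m\to\mu^b$, of which $\lfloor m/b\rfloor$ form an equally spaced grid on $[a,b]$. Let $H^b$ be $H$ computed from $\mu^b$, and put
$$\mathcal Z=\{\zeta\notin[a,b]:H^b(\zeta)\le1\}\cup[b,\infty).$$
This set is closed, because $H^b$ diverges near $[a,b]$.

**Lemma 4** *Fix $\alpha<\alpha'<1$. For each sufficiently large $b$ there are a bounded open set $\mathcal O$ whose closure misses $\mathcal Z$, and real diagonal matrices $\Delta$ supported on indices with $s_j\in\mathcal O$, such that for large $m$*
$$\|\Delta\|\le1,\qquad \frac1m\sum_j\frac{\Delta_j}{s_j}=\frac{m^{-\alpha'/2}}C,\qquad \sup_{\varphi\in\mathcal F}\Big|\frac1m\sum_j\Delta_j\varphi(s_j)\Big|\le m^{-1/2}.$$
*Here $\mathcal F$ consists of the holomorphic functions on $\mathcal O$ that are bounded by one and real at real points.*

**Proof.** On a fixed bounded set, $H^b\le1$ implies $H\le1+o(1)$ as $b\to\infty$. Indeed, it implies $A^b\le1/a$, $A\le A^b+O(1/b)$ and $B\le B^b+O(1/b)$. By the Cauchy–Schwarz inequality it also implies $|h-h^b|\le\sqrt{A^b/b}+O(1/b)$.

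By Lemma 1, for large $b$, $W$ reaches $\mathcal S$ without touching $\mathcal Z$ with probability above $1-\alpha'$. Choose a compact set $\mathcal Q$ disjoint from $\mathcal Z$ such that $W$ reaches $\mathcal S$ without leaving $\mathcal Q$ with probability at least $1-\alpha'$. We may assume $\mathcal Q\cap\mathcal S=[a,b']$ with $b'<b$. Let $\mathcal O$ be a small neighborhood of $\mathcal Q$.

Put $M=m^{(1-\alpha')/2}$, and for $\varphi\in\mathcal F$ let $\Xi(\zeta)=1-M\zeta\varphi(\zeta)$. The hitting density of $\mathcal S$ is $\sqrt a/(\pi s\sqrt{s-a})$, which lies in $L^{3/2}$. Apply the Hölder and Jensen inequalities to $|\Xi|^{1/3}$. Conditionally on the hitting event above, the mean of $\log|\Xi(W_T)|$ is then at most $\log(C\int_a^{b'}|\Xi|)$. Since $\Xi(0)=1$ and $|\Xi|\le CM$, (A.2) gives
$$\int_a^{b'}|\Xi|\ge M^{-\alpha'/(1-\alpha')}/C=m^{-\alpha'/2}/C.$$

The derivative of $\Xi$ on $[a,b']$ is $O(M)$, and $M/m=o(m^{-\alpha'/2})$. So, summing over the grid points in $[a,b']$,
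$$\inf_{\varphi\in\mathcal F}\frac1m\sum_j\big|s_j^{-1}-M\varphi(s_j)\big|\ge m^{-\alpha'/2}/C.$$
We pass from approximation to priors by duality, as in Lepski, Nemirovski and Spokoiny (1999). By the minimax theorem, the left side equals
$$\max_{\|\Delta\|\le1}\Big\{\frac1m\sum_j\frac{\Delta_j}{s_j}-M\sup_{\varphi\in\mathcal F}\Big|\frac1m\sum_j\Delta_j\varphi(s_j)\Big|\Big\}.$$
Scale a maximizer down until the first term equals $m^{-\alpha'/2}/C$, with $C\ge1$. The supremum is then at most $m^{-\alpha'/2}/M=m^{-1/2}$. ∎

Now fix $b$. An event is *overwhelming* if its complement has probability $O(m^{-k})$ for every $k$.

Let $\tilde D$ be either $D$ or its compression to a pair of hyperplanes. By interlacing, its squared singular values $\tilde s_j$ lie in $[0,b]$, and their empirical law tends to $\mu^b$ uniformly over compressions. Fix $C_0$, and take $c\in[1/C_0,1]$ and $\rho\in[0,C_0]$. Let $\Gamma$ be the law on pairs of unit vectors $w=(\xi,\omega)$ with density proportional to $e^{-m\mathcal H}$, where
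$$\mathcal H=\tfrac12\big(\|\tilde D\omega\|^2+c\|\tilde D'\xi\|^2-ct^2-2\rho t\big),\qquad t=\xi'\tilde D\omega.$$
Define the bounded functions
$$k_0=ct+\rho,\qquad k_1=1+k_0t-c\|\tilde D'\xi\|^2,\qquad k_2=1+k_0t-\|\tilde D\omega\|^2,$$
and the matrix
$$K(s)=\begin{pmatrix}cs+k_1&-k_0\sqrt s\\-k_0\sqrt s&s+k_2\end{pmatrix}.$$
Write $K^{ij}(s)$ for the entries of its inverse.

**Lemma 5** *Fix $\epsilon'>0$. Each of the following is overwhelming under $\Gamma$, uniformly in $c$, $\rho$ and $\tilde D$.*

*(a) $K(s)\succeq I/C$ for all $s\in[0,b]$.*

*(b) $|\mathsf f'\xi|\le m^{-1/2+\epsilon'}$, for any given vector $\mathsf f$ of norm at most one.*

*(c) When $\tilde D=D$, $|\xi'\Delta\xi-m^{-1}\sum_j\Delta_jK^{11}(s_j)|\le m^{-1/2+\epsilon'}$, and up to uniform $o(1)$ errors,*
$$\int K^{11}d\mu^b=\int K^{22}d\mu^b=1,\qquad t=\int\sqrt s\,K^{12}d\mu^b.\tag{C.1}$$

**Proof.** In singular value coordinates, let $\mathbf K$ be block diagonal with blocks $K(\tilde s_j)$. Take a matrix $\mathsf F$ and a vector $\mathsf f$ of bounded norm, and let $\phi$ be the tangential part of the field $\mathsf Fw+\mathsf f$. Computing the spherical gradient and divergence gives
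$$\mathcal D:=\phi'\nabla\mathcal H-\frac{\operatorname{div}\phi}m=(\mathsf Fw+\mathsf f)'\mathbf Kw-\frac{\operatorname{tr}\mathsf F}m+O(1/m).$$
The gradient of $\mathcal D$ is bounded. Integration by parts gives
$$E[\mathcal De^{\lambda\mathcal D}]=\frac\lambda mE[(\phi'\nabla\mathcal D)e^{\lambda\mathcal D}],$$
and hence $Ee^{\lambda\mathcal D}\le e^{C\lambda^2/m}$, as in Chatterjee (2007). So, overwhelmingly,
$$\big|(\mathsf Fw+\mathsf f)'\mathbf Kw-\operatorname{tr}\mathsf F/m\big|\le m^{-1/2+\epsilon'}.\tag{C.2}$$
A union bound over a $1/m$-net extends (C.2) to $\mathsf F$ and $\mathsf f$ that are Lipschitz functions of $(k_0,k_1,k_2)$.

First take $\mathsf F=\max(\mathbf K,\iota)^{-1}$ for a fixed $\iota>0$, with the maximum applied to eigenvalues. Then (C.2) gives $\operatorname{tr}\mathsf F/m\le2+o(1)$. If $K(s_0)$ had an eigenvalue below $\iota$ for some $s_0\in[a,b]$, we would have
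$$\frac{\operatorname{tr}\mathsf F}m\ge\int\frac{d\mu^b(s)}{\iota+C|s-s_0|}-o(1).$$
Because $\mu^b$ has a uniform component, this exceeds three for small $\iota$. So $K\succeq\iota I$ on $[a,b]$ overwhelmingly. From here on, inverses used in (C.2) are truncated in the same way outside the event where they are bounded.

Next let $\mathsf F$ have blocks $K^{-1}\operatorname{diag}(1,0)$, or $K^{-1}\operatorname{diag}(0,1)$, where $\tilde s_j\ge a$, and zero blocks elsewhere. This gives $\int K^{ii}d\mu^b\le1+o(1)$ for $i=1,2$.

Consider any limit point of values $(c,k_0,k_1,k_2)$ obeying these bounds. On $[a,b]$ we have $K^{ii}\ge1/(s+k_i)$. Since $\int s^{-1}d\mu^b>1$, both $k_1$ and $k_2$ are positive. Write
$$\det K(s)=c(s-\zeta_1)(s-\zeta_2).$$
It is positive at $0$ and on $[a,b]$. If it vanished in $(0,a)$, both roots would lie there. Then
$$K^{22}(s)=\frac{s+k_1/c}{(s-\zeta_1)(s-\zeta_2)}\ge\frac1s\quad\text{on }[a,b],$$
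a contradiction. So $K\succ0$ on $[0,b]$ at every limit point, and compactness gives (a).

Part (b) is (C.2) with the vector $\mathbf K^{-1}\binom{\mathsf f}0$. Part (c) is (C.2) with $\mathsf F$ equal to $\mathbf K^{-1}$ times the matrix of each of the quadratic forms $\xi'\Delta\xi$, $\|\xi\|^2$, $\|\omega\|^2$ and $t$. ∎

**Lemma 6** *Suppose that $0<c\le1$, $K\succ0$ on $[0,b]$, $k_0=ct+\rho$, (C.1) holds exactly, and*
$$\delta\rho^2=(1-c)(1+\delta\rho t).\tag{C.3}$$
*Then both roots $\zeta_1,\zeta_2$ of $\det K$ lie in $\mathcal Z$.*

**Proof.** Use the notation of (A.1) for $\mu^b$. We have $A_{12}>0$ and $\zeta_1\zeta_2=k_1k_2/c>0$. Equations (C.1) read
$$Q=k_1A_{12}/c>0,\qquad c-B_{12}=k_2A_{12},\qquad t=k_0B_{12}/c.$$
So $\rho=k_0Q$, and (C.3) becomes $\delta k_0^2Q(c-B_{12})=c(1-c)$. Evaluating the polynomial $\det K$ at $-k_1/c$ gives $h_1h_2=k_0^2QA_{12}/c\ge0$. Therefore
$$\zeta_1\zeta_2A_{12}^2=Q(c-B_{12}),\qquad \delta\zeta_1\zeta_2A_{12}h_1h_2=Q(1-c).\tag{C.4}$$
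Adding these shows $U(\zeta_1,\zeta_2)=0$.

If the roots are conjugate, or real and equal, then $H^b=1$ at both. If they are positive, they exceed $b$. It remains to exclude distinct negative roots.

By (A.1) and (C.4), $h_2=1-c+A_{12}\zeta_1h_1/Q$, and symmetrically for $h_1$. With negative roots, $h_1<0$ would force $h_2>0$, contrary to $h_1h_2\ge0$. So both are nonnegative, and hence both are at most $1-c$. Also $h_1\le Q$ by (A.1), and $\zeta_1\zeta_2A_{12}\le1$. Now (C.4) gives $Q(1-c)\le\delta Q(1-c)$, so $c=1$. Then $h_1=h_2=0$, and (A.1) gives $\zeta_1=\zeta_2$. ∎

Let $X$ be as in (B.1). Almost surely, the principal angles $\theta_i$ between its column space and that of $Z$ are distinct and lie in $(0,\pi/2)$. There are orthonormal systems $\xi_i\in\mathbb R^m$ and $\tilde\xi_i\in\mathbb R^N$, $i\le m$, such that the vectors $p_i$ below span the column space of $X$ and the vectors $e_i$ are orthogonal to it:
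$$p_i=\binom{\xi_i\cos\theta_i}{\tilde\xi_i\sin\theta_i},\qquad e_i=\binom{\xi_i\sin\theta_i}{-\tilde\xi_i\cos\theta_i}.$$

**Lemma 7** *For $\Delta$ of Lemma 4 and every $\epsilon'>0$, $\max_{i,j}|\xi_i'\Delta\xi_j|\le2m^{-1/2+\epsilon'}$ with probability approaching one.*

**Proof.** *Step 1: the law of one direction.* We use a partial decomposition in the manner of Edelman, Kostlan and Shub (1994). Single out an index and drop it from the notation. Let $\omega$ be the unit vector with $X\omega=rp$, $r>0$. Then
$$X=p(r\omega+l)'+X_\perp,$$
where $l\perp\omega$, and $X_\perp$ annihilates $\omega$ and maps $\omega^\perp$ into $\{p,e\}^\perp$. Conversely, each such representation singles out a principal direction. The other principal directions of $X$ are those of $X_\perp$.

We compute the Jacobian in the variables $(rp,\omega,l,X_\perp)$. The last two move their own blocks of $X$ isometrically. The remaining blocks of $dX$ are $(dX)\omega=d(rp)-X\,d\omega$ and the part of $(dX)'e=-X'de$ orthogonal to $\omega$. Eliminate the first by setting $d(rp)=X\,d\omega$. This is orthogonal to $e$, so $d\theta=0$ and
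$$de=r^{-1}J_\theta X_\perp d\omega,\qquad J_\theta=\operatorname{diag}(I_m\tan\theta,\,-I_N\cot\theta).$$
The Jacobian is therefore $r^{1-m}|\det(X_\perp'J_\theta X_\perp)|$, with the determinant taken on $\omega^\perp$.

Put $c=\sin^2\theta$ and $\rho=r\cos\theta/\sqrt m$. Insert the normal density and integrate out $l$. By the area formula, the expected sum over the $m$ indices of a nonnegative function $\varphi$ of the remaining variables is proportional to
$$\int E\big[\varphi\,|\det(X_\perp'J_\theta X_\perp)|\big]\,e^{-m\mathcal H(\xi,\omega)}\,r^Ne^{-r^2/2}\cos^{m-1}\theta\,\sin^{N-1}\theta\;dr\,d\theta\,d\xi\,d\tilde\xi\,d\omega.\tag{C.5}$$
Here $\mathcal H$ uses $\tilde D=D$, and inside the expectation $X_\perp$ is the compression of an independent copy $\tilde X$ of $X$. Normalize (C.5) to a probability law. An event that is overwhelming under this law holds for all indices simultaneously with probability approaching one.

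Up to a factor depending only on $\theta$, the determinant in (C.5) is that of the compression of
$$\begin{pmatrix}-J_\theta^{-1}&\tilde X\\\tilde X'&0\end{pmatrix}$$
to the orthogonal complement of $\xi$, $\tilde\xi$ and $\omega$, each padded with zeros. Up to sign, this equals the determinant of the displayed matrix bordered by those three vectors. It is thus a polynomial, homogeneous of degree two in each of $\xi$ and $\omega$.

With probability approaching one, $\|Y\|$ and $\|S^{-1}\|$ are below a constant. So we may restrict attention to $\rho\le C_0$ and $c\ge1/C_0$. By Lemma 3, the conditional law of $(\xi,\omega)$ given $(r,\theta,\tilde\xi,\tilde X)$ is then at most $m^C\Gamma$. The events of Lemma 5 remain overwhelming.

*Step 2: diagonal entries.* Given all other variables, $r$ has density proportional to $r^N\exp(-r^2/2+r\sqrt m\,t\cos\theta)$. This is strongly log-concave, so $r$ is overwhelmingly within $m^{1/4}$ of its mode. Hence $r^2-m\rho t=N(1+o(1))$. Multiplying by $\cos^2\theta/N$ gives (C.3) up to $o(1)$.

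By Lemmas 5 and 6 and compactness, the roots of $\det K$ stay a fixed distance from $\mathcal O$. Therefore $K^{11}(\zeta)=(\zeta+k_2)/\det K(\zeta)$ is a bounded multiple of a member of $\mathcal F$. Lemmas 4 and 5(c) now bound $\xi_i'\Delta\xi_i$ as required.

*Step 3: off-diagonal entries.* Inside (C.5), $X_\perp$ is a normal matrix of the same form as $X$, with $D$ replaced by a compression $\tilde D$. Apply the decomposition to it again, marking the new variables with a star. The first determinant factors as
$$\det(X_\perp'J_\theta X_\perp)=r_*^2\,(p_*'J_\theta p_*)\det(X_{\perp\perp}'J_\theta X_{\perp\perp}),$$
and $p_*'J_\theta p_*$ depends only on the two angles.

We obtain a formula for sums over the $m(m-1)$ ordered pairs of indices. In it, the conditional density of $(\xi_*,\omega_*)$ relative to $\Gamma$ is the absolute value of a polynomial, homogeneous of degree four in each argument. The bounds on $\rho$ and $c$ apply to the starred variables as well. The quantity $\xi'\Delta\xi_*$ is linear in $\xi_*$, with a conditionally fixed coefficient vector of norm at most one. Lemmas 3 and 5(b) finish the proof. ∎

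**Proof of Theorem 2.** Take coordinates in which $Z$ spans the first $m$ axes, and let $X_0$ be the matrix in (B.1). For $\gamma\in\mathbb R^m$ and a block diagonal orthogonal matrix $O$ with blocks of orders $m$ and $N$, consider the data
$$X=OX_0,\qquad y=O\Big\{\binom\gamma0+\eta\Big\}.$$
They follow the model with strengths $s_j$, identity reduced-form variance, $\beta=D^{-1}\gamma/\sqrt m$ and
$$\sigma^2=1+\frac1m\sum_j\frac{\gamma_j^2}{s_j}.$$

*The case $\vartheta\le1$.* Take any strengths with $\mu_m\to\mu$ and $s_1=a$, and set $O=I$. Compare $\beta=(1,0,\dots,0)'$ with its multiple by $1+m^{-1/2-\epsilon}$. The Kullback–Leibler divergence is $am^{-2\epsilon}/2\to0$, while the ratio of the two values of $\sigma^2$ is at least $1+m^{-1/2-\epsilon}$. Rescaling $y$ proves both parts.

*Part (a) when $\vartheta>1$.* It suffices to treat $\epsilon<(1-\alpha)/2$. Take $\Delta$ from Lemma 4 with $\alpha'=\alpha+\epsilon/2$. For $k=0,1$, let prior $k$ draw $O$ from Haar measure and, independently,
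$$\gamma\sim\mathcal N(0,\,I+k\,m^{-\epsilon/2}\Delta).$$
Under each prior, $\sigma^2$ has a bounded mean and standard deviation $O(m^{-1/2})$. The two means differ by $m^{-\alpha/2-3\epsilon/4}/C$. Rescale $y$ so that their midpoint becomes one. Prior $k$ then gives $H_k$ probability approaching one. The rescaling does not affect total variation distances, so we ignore it below.

An invariant test depends only on the column space of $X$ and on the projection of $y$ off that space. In the principal frame of $X_0$, this projection is
$$O\Big(\sum_iw_ie_i+\eta_\perp\Big),\qquad w_i=\xi_i'\gamma\sin\theta_i+e_i'\eta,$$
where $\eta_\perp$ is the part of $\eta$ orthogonal to all $p_i$ and $e_i$.

Compose $O$ with independent sign changes of the planes spanned by $\{p_i,e_i\}$. This preserves the law of the data. It leaves the column space of $X$ unchanged, and multiplies the $w_i$ by independent signs. The law of $(X_0,O,\eta_\perp)$ is the same under both priors. Given these variables, the vector with coordinates $w_i/\sqrt{1+\sin^2\theta_i}$ is $\mathcal N(0,I+k\mathcal A)$, where
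$$\|\mathcal A\|\le m^{-\epsilon/2},\qquad |\mathcal A_{ij}|\le m^{-\epsilon/2}|\xi_i'\Delta\xi_j|.$$

Apply Lemma 7 with $\epsilon'=\epsilon/4$, and then Lemma 2. The rejection probabilities under the two priors differ by $o(1)$, uniformly over invariant tests. This proves the claim for strengths converging to $\mu^b$, for each large $b$. Letting $b$ increase slowly enough with $m$ gives strengths converging to $\mu$.

*Part (b) when $\vartheta>1$.* Use the priors constructed for $\delta=0$, and let $\varphi$ be any test. Append $N'$ observations with $z_t=0$. From them alone compute the least squares coefficient $\hat b$ of $y_t$ on $x_t$ and the second moment matrix $\hat\Omega$ of $x_t$. With $O_*$ an independent Haar matrix of order $m$, the randomized test
$$\varphi\big(y-X\hat b,\;X\hat\Omega^{-1/2}O_*\big)$$
is invariant in the enlarged sample.

For fixed $m$, as $N'\to\infty$, the law of its argument converges in total variation to that of $(y,XO_*)$ under each prior. Choose $N'$ so large that this error and $m/N'$ both tend to zero. The enlarged model has $\delta=0$. By the proof of (a), the expectations of $\varphi(y,XO_*)$ under the two priors differ by $o(1)$, uniformly in $\varphi$.

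Multiplying $X$ by $O_*$ changes neither $\sigma^2$, the strengths, nor the reduced-form variance. The two laws of $(y,XO_*)$ are therefore mixtures concentrating on $H_0$ and $H_1$, with a common known reduced-form variance. Let $b$ increase slowly, as before. ∎
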